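# A Short Convergence Proof for Personalized Federated Learning with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed loopless local gradient descent (L2GD) trains personalized federated learning (FL) models by exchanging compressed messages at random times. Bergou, Burlachenko, Dutta, and Richtárik (2022) introduced the method. Their main theorem states that, on strongly convex problems, it converges linearly to a neighborhood of the solution. Their argument uses six lemmas and a general convergence theorem for stochastic gradient descent (SGD). In this paper, we prove the theorem from two elementary estimates and one induction, without using function values or any convergence theorem. The proof covers the full range of stepsizes and removes a factor $n$, the number of devices, from both terms of the bound. It also accounts for the dependence of the iterate on the preceding coin toss, which the original argument overlooks.

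## I. Introduction

In federated learning, many devices train on their own data and coordinate through a master. The data differ across devices, so one shared model may serve some of them poorly. Bandwidth is also limited, so messages should be short and infrequent. Compressed L2GD [1] addresses both problems, and we revisit its analysis.

### A. Personalized FL

Hanzely and Richtárik [2] give each of $n$ devices its own model $x_i\in\mathbb R^d$ and consider

$$
\min_{x\in\mathbb R^{nd}}\ [F(x):=f(x)+h(x)],\qquad
f(x):=\frac1n\sum_{i=1}^n f_i(x_i),\quad
h(x):=\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2 .
\tag{1}
$$

Here $f_i$ is the loss on device $i$, $\bar x$ is the average model, and $\lambda>0$ sets the price of disagreement. Their method, L2GD, tosses a coin in each iteration to choose between a gradient step on $f$ and one on $h$.

**Communication compression.** Bergou et al. [1] compress the uplink and downlink messages of L2GD. They treat the coin tosses and the compressors as a single gradient estimator and compare its values at the iterate and at the solution. They then bound each resulting term by the gap $F(x^k)-F(x^*)$ and invoke the SGD theorem of Gower et al. [3].

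We separate the two sources of randomness instead. *A compressed step is an ordinary L2GD step plus an error of mean zero.* The stepsize condition of [1] makes the ordinary step contract more than the theorem requires, and this surplus absorbs the variance of the error.

### B. Contributions

(*i*) **A direct proof.** We prove the main theorem of [1] (Theorem 1 there) by tracking the mean squared distance to the solution; see §V. We quote only two textbook inequalities for convex functions.

(*ii*) **A sharper bound.** Under the same hypotheses, the rate $1-\eta\mu/n$ becomes $1-\eta\mu$, and the residual $n\eta\delta/\mu$ becomes $\eta\delta/\mu$; see Theorem 1 and Corollary 1.

(*iii*) **Dependence on the preceding coin.** Lemma 6 of [1] conditions on the iterate but averages over the preceding coin as if the two were independent. They are not, and that lemma can fail; see Appendix B. Our proof shows that the theorem holds nonetheless.

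## II. Related Work

The closest work is [1]. All numbering and comments refer to its arXiv version of September 2022. The analysis is also presented in Burlachenko's thesis [4, Chapter 6], and we know of no different proof. Without compression, Hanzely and Richtárik [2] obtained the corresponding bound by adapting [3]. Liu and Zhou [5] studied uncompressed L2GD with varying stepsizes.

Our tools are standard. Needell et al. [6] analyzed SGD through co-coercivity, and Lemma 2 is the one-step estimate behind their Theorem 2.1. Lemma 1 is the usual variance calculation for averaged and composed unbiased compressors; see, for example, Horváth et al. [7]. Comparing a delayed recursion with a geometric sequence is common in asynchronous optimization; see Feyzmahdavian and Johansson [8]. What we add is the reduction of compressed L2GD to these tools, through (7) and (8) below.

## III. Background and Preliminaries

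**Notation.** For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let $\bar x:=\frac1n\sum_i x_i$. The matrix $Q:=[I,\dots,I]^\top\in\mathbb R^{nd\times d}$ copies a vector to all devices. Norms are Euclidean. We fix $p\in(0,1)$ and write $q:=1-p$.

**Convex functions.** If $\phi$ is convex and $L$-smooth, its gradient is co-coercive [9, Theorem 2.1.5]:

$$
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\,\langle\nabla\phi(x)-\nabla\phi(y),\,x-y\rangle .
\tag{2}
$$

If $\phi$ is differentiable and $\mu$-strongly convex, the inner product in (2) is at least $\mu\|x-y\|^2$.

The map $\nabla h(x)=\frac\lambda n(x-Q\bar x)$ is $\lambda/n$ times an orthogonal projection. Hence $h$ is convex and $(\lambda/n)$-smooth.

**Loopless local gradient descent (L2GD).** Let $\xi_0,\xi_1,\dots\in\{0,1\}$ be independent coins with $P(\xi_k=1)=p$. L2GD with stepsize $\eta$ moves from $x$ to $x-\eta g_k(x)$, where

$$
g_k(x):=\begin{cases}\nabla f(x)/q&\text{if }\xi_k=0\quad\text{(local step)},\\ \nabla h(x)/p&\text{if }\xi_k=1\quad\text{(aggregation step)}.\end{cases}
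$$

For fixed $x$, we have $\mathbb E\,g_k(x)=\nabla F(x)$.

## IV. Compressed L2GD

### A. Compressed communication

Messages are sent when an aggregation step follows a local step. Device $i$ uploads $\mathcal C_i(x_i)$. The master forms $\bar y:=\frac1n\sum_i\mathcal C_i(x_i)$ and broadcasts $\mathcal C_M(\bar y)$, which stands in for $\bar x$. We denote the resulting error by

$$
e(x):=Q\big(\mathcal C_M(\bar y)-\bar x\big).
$$

### B. The Algorithm

Fix $x^0\in\mathbb R^{nd}$ and set $\xi_{-1}:=1$. The iteration analyzed in [1] is $x^{k+1}=x^k-\eta G(x^k)$, with

$$
G(x^k):=\begin{cases}
\frac1q\nabla f(x^k)&\text{if }\xi_k=0,\\[2pt]
\frac{\lambda}{np}\big(x^k-Q\,\mathcal C_M(\bar y^k)\big)&\text{if }\xi_k=1,\ \xi_{k-1}=0,\\[2pt]
\frac{\lambda}{np}\big(x^k-Q\bar x^k\big)&\text{if }\xi_k=1,\ \xi_{k-1}=1.
\end{cases}
$$

Equivalently,

$$
x^{k+1}=x^k-\eta g_k(x^k)+\frac{\eta\lambda}{np}\,\xi_k(1-\xi_{k-1})\,e(x^k).
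\tag{3}
$$

In the third case, the pseudocode of [1] carries the average over from the preceding iteration. Appendix B shows that our proof covers this version as well.

## V. Convergence Analysis

We state two lemmas and deduce the theorem from them. The lemmas are proved in Appendix A.

### A. Assumptions

The hypotheses are those of [1].

**Assumption 1.** For each $j\in\{1,\dots,n,M\}$ there is a constant $\omega_j\ge0$ such that, for all $z\in\mathbb R^d$,

$$
\mathbb E\,\mathcal C_j(z)=z,\qquad \mathbb E\|\mathcal C_j(z)-z\|^2\le\omega_j\|z\|^2 .
$$

All compressor calls and coin tosses use independent randomness.

**Assumption 2.** The function $f$ is $L_f$-smooth and $\mu$-strongly convex, with $\mu>0$.

Thus $F$ is $\mu$-strongly convex and has a unique minimizer $x^*$. With $\omega:=\max_{1\le i\le n}\omega_i$, define

$$
\mathcal L:=\max\Big\{\frac{L_f}{q},\frac{\lambda}{np}\Big\},\qquad
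\sigma^2:=\mathbb E\|g_k(x^*)\|^2=\frac{\|\nabla f(x^*)\|^2}{q}+\frac{\|\nabla h(x^*)\|^2}{p},
$$

$$
\Omega:=\frac\omega n+\omega_M\Big(1+\frac\omega n\Big),\qquad
\kappa:=\frac{\lambda^2q\,\Omega}{n^2p}.
$$

The first two constants describe uncompressed L2GD, and the last two measure the effect of compression.

### B. Auxiliary results

The first lemma concerns only the compressors.

**Lemma 1 (Compression error).** *Let Assumption 1 hold. For every fixed $x$, we have $\mathbb E\,e(x)=0$ and $\mathbb E\|e(x)\|^2\le\Omega\|x\|^2$.*

The second concerns only the coin.

**Lemma 2 (One uncompressed step, after [6]).** *Let Assumption 2 hold and let $0<\eta\le1/\mathcal L$. For every fixed $x$,*

$$
\mathbb E\|x-\eta g_k(x)-x^*\|^2\le\big(1-2\eta\mu(1-\eta\mathcal L)\big)\|x-x^*\|^2+2\eta^2\sigma^2 .
$$

### C. Main result

**Theorem 1 (Strongly convex case).** *Let Assumptions 1 and 2 hold, and let $\gamma,\delta$ be any numbers with*

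$$
\gamma\ge\mathcal L+\frac{8\kappa}{\mu},\qquad \delta\ge2\sigma^2+3\kappa\|x^*\|^2 .
\tag{4}
$$

*If $0<\eta\le\frac1{2\gamma}$, then for all $k\ge0$,*

$$
\mathbb E\|x^k-x^*\|^2\le(1-\eta\mu)^k\|x^0-x^*\|^2+\frac{\eta\delta}{\mu}.
\tag{5}
$$

*Proof.* The stepsize condition gives $2\eta\mathcal L+16\eta\kappa/\mu\le1$. Hence

$$
\eta\mu\le\eta L_f\le\frac q2,\qquad
0\le1-2\eta\mu(1-\eta\mathcal L)\le1-\eta\mu-16\eta^2\kappa .
\tag{6}
$$

Write $r_k$ and $B_k$ for the left and right sides of (5). Clearly $r_0\le B_0$. Suppose that $r_j\le B_j$ for all $j\le k$.

*Separating the error.* Given $x^k,\xi_{k-1},\xi_k$, the last term of (3) has mean zero, so it contributes no cross term. Moreover, $\xi_k$ is independent of $(x^k,\xi_{k-1})$. Set $s_k:=\frac1q\mathbb E\big[(1-\xi_{k-1})\|x^k\|^2\big]$. Lemma 1, followed by Lemma 2 and (6), gives

$$
\begin{aligned}
r_{k+1}&\le\mathbb E\|x^k-\eta g_k(x^k)-x^*\|^2+\eta^2\kappa s_k\\
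&\le(1-\eta\mu-16\eta^2\kappa)B_k+2\eta^2\sigma^2+\eta^2\kappa s_k .
\end{aligned}
\tag{7}
$$

*Looking one step back.* We have $s_0=0$. If $k\ge1$ and $\xi_{k-1}=0$, then $x^k=x^{k-1}-\frac\eta q\nabla f(x^{k-1})$. Since $\frac\eta q\nabla f$ is $\frac12$-Lipschitz by (6),

$$
\|x^k\|\le\|x^*\|+\tfrac32\|x^{k-1}-x^*\|+\tfrac\eta q\|\nabla f(x^*)\| .
$$

The right side is independent of $\xi_{k-1}$. Using $(a+b+c)^2\le3(a^2+b^2+c^2)$, we obtain

$$
s_k\le3\|x^*\|^2+7r_{k-1}+\frac{3\eta^2\sigma^2}{q}\le3\|x^*\|^2+15B_k .
\tag{8}
$$

The last step uses two consequences of (6). First, $r_{k-1}\le B_{k-1}\le2B_k$, because $1-\eta\mu\ge\frac12$. Second, $\frac{3\eta^2\sigma^2}{q}\le\frac{3\eta\sigma^2}{2\mu}\le\frac{\eta\delta}{\mu}\le B_k$.

*Closing the induction.* Substituting the bound on $s_k$ into (7) yields

$$
r_{k+1}\le(1-\eta\mu)B_k+\eta^2\big(2\sigma^2+3\kappa\|x^*\|^2\big)\le(1-\eta\mu)B_k+\eta^2\delta=B_{k+1}.\qquad\blacksquare
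$$

To recover the statement of [1], we check that its constants satisfy (4). With $\hat\Omega:=\omega+\omega_M(1+\omega)$, they are

$$
\begin{aligned}
\alpha&=\frac{16\hat\Omega}{\mu},&
\gamma&=\frac{\alpha\lambda^2q}{2n^2p}+\max\Big\{\frac{L_f}{q},\ \frac\lambda n\Big(1+\frac{4q}{p}\Big)\Big\},\\
\beta&=8\hat\Omega\|x^*\|^2+4\,\mathbb E\|e(x^*)\|^2,\quad&
\delta&=\frac{2\beta\lambda^2q}{n^2p}+2\,\mathbb E\|G(x^*)\|^2 .
\end{aligned}
\tag{9}
$$

**Corollary 1 (Theorem 1 of [1]).** *Let Assumptions 1 and 2 hold, and let $\gamma,\delta$ be given by (9). If $0<\eta\le\frac1{2\gamma}$, then (5) holds for all $k\ge0$. In particular,*

$$
\mathbb E\|x^k-x^*\|^2\le\Big(1-\frac{\eta\mu}{n}\Big)^k\|x^0-x^*\|^2+\frac{n\eta\delta}{\mu}.
$$

*Proof.* Since $\hat\Omega\ge\Omega$ and $1+4q/p\ge1/p$, we have $\gamma\ge8\kappa/\mu+\mathcal L$. Averaging $G(x^*)$ over the compressors gives $g_k(x^*)$, so $\mathbb E\|G(x^*)\|^2\ge\sigma^2$ by Jensen's inequality. Hence $\delta\ge16\kappa\|x^*\|^2+2\sigma^2$, and Theorem 1 applies. The displayed bound follows from (5) because $n\ge1$. $\blacksquare$

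*Remark 1.* Without compression, $\kappa=0$, and we may take $\gamma=\mathcal L$ and $\delta=2\sigma^2$. This recovers the L2GD bound of [2]. There, $\mu$ denotes the strong convexity parameter of each $f_i$, so that of $f$ is $\mu/n$.

*Remark 2.* The paper [1] also contains a separate statement about nonconvex problems, its Theorem 2. We do not prove it. Its constants depend on $\mu$, and as printed it fails even for a quadratic; see Appendix B.

## VI. Conclusion and Future Direction

We proved the convergence theorem for compressed L2GD by treating compression as a mean-zero perturbation of L2GD. The perturbation occurs only after a local step, so looking back one iteration is enough to bound its variance.

Consecutive aggregation steps in the analyzed method use an exact average. A natural next question is to find the right bound when these steps reuse the compressed broadcast instead. Appendix B shows that the constants (9) do not suffice for that method.

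## Appendix

### A. Convergence Analysis: Proofs of the Lemmas

*Proof of Lemma 1.* Unbiasedness gives $\mathbb E\,\mathcal C_M(\bar y)=\mathbb E\,\bar y=\bar x$, so $\mathbb E\,e(x)=0$. The uplink errors are independent and have mean zero, so

$$
v:=\mathbb E\|\bar y-\bar x\|^2\le\frac{\omega}{n^2}\|x\|^2 .
$$

Conditioning on $\bar y$ and then using $n\|\bar x\|^2\le\|x\|^2$, we find

$$
\mathbb E\|e(x)\|^2=n\big(v+\mathbb E\|\mathcal C_M(\bar y)-\bar y\|^2\big)\le n\big(v+\omega_M(\|\bar x\|^2+v)\big)\le\Omega\|x\|^2 .\qquad\blacksquare
$$

*Proof of Lemma 2.* Since $\nabla F(x^*)=0$, strong convexity gives

$$
D:=\langle\nabla F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2 .
$$

Both $f/q$ and $h/p$ are convex and $\mathcal L$-smooth. Therefore, by (2),

$$
\mathbb E\|g_k(x)\|^2\le2\,\mathbb E\|g_k(x)-g_k(x^*)\|^2+2\sigma^2\le2\mathcal LD+2\sigma^2 .
$$

Expanding the square now gives

$$
\mathbb E\|x-\eta g_k(x)-x^*\|^2\le\|x-x^*\|^2-2\eta(1-\eta\mathcal L)D+2\eta^2\sigma^2 .
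$$

The lower bound on $D$ finishes the proof. $\blacksquare$

### B. Addendum on the Original Analysis

This part supports our comments on [1]. It is not used in the proofs of Theorem 1 and Corollary 1.

In all examples, $n=d=1$, the operator $\mathcal C_M$ is the identity, and $\mathcal C_1(z)$ equals $0$ or $2z$ with equal probability. Then $h=0$, $\omega=1$, $\omega_M=0$, and (9) gives $\delta=26\lambda^2q\,|x^*|^2/p$.

**The preceding coin.** Lemma 6 of [1] asserts that

$$
\mathbb E\big[\|G(x^k)\|^2\mid x^k\big]\le4\gamma\big(F(x^k)-F(x^*)\big)+\delta .
$$

Take $f(x)=\frac12(x-1)^2$, $\lambda=1$, $q<1/26$, and $x^0=1+t$ with $t\ne0$. Then $x^1\ne x^0$ exactly when $\xi_0=0$, so $x^1$ determines $\xi_0$. On the event $\xi_0=0$, the left side for $k=1$ is at least $|x^1|^2/p$, which tends to $1/p$ as $t\to0$. The right side tends to $26q/p<1/p$. Thus the inequality fails for small $t$.

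**Carrying over the average.** Suppose that, after a communication at time $j$, the remaining aggregation steps of that run use $\bar x^j$ in place of $\bar x^k$, as in the pseudocode of [1]. We show that Theorem 1 still holds.

Let $\theta:=\eta\lambda/(np)\le\frac12$ and $Tx:=(1-\theta)x+\theta Q\bar x$. The linear map $T$ is the uncompressed aggregation step. It preserves averages and fixes every vector in the range of $Q$. For a step $k>j$ in the run, induction gives

$$
x^k=T^{k-j}x^j+w^k,\qquad w^k:=\theta(1-\theta)^{k-j-1}e(x^j).
$$

Consequently,

$$
x^{k+1}=T^{k+1-j}x^j+(1-\theta)w^k,\qquad x^k-\eta g_k(x^k)=T^{k+1-j}x^j+w^k .
$$

Given $x^j$ and $\xi_0,\dots,\xi_k$, the vector $w^k$ has mean zero. The first point is therefore no farther from $x^*$ in mean square than the second. Before the first local step, the carried average equals the current one. Hence the first inequality in (7) still holds, and the rest of the proof is unchanged.

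**Reusing the broadcast.** Reusing $\mathcal C_M(\bar y^j)$ throughout the run defines a different method, for which the bound of Corollary 1 is false. Take $f(x)=\frac12(x-1)^2$, $\lambda=1$, $x^0=1$, $q=1/m$, and $\eta=1/(4m)$. This stepsize is admissible for large integers $m$.

With probability $p^{2m-1}\to\exp(-2)$, the first $m$ coins contain exactly one zero and the next $m$ contain none. The iterate then takes at least $m$ steps toward a fixed target in $\{0,2\}$, so

$$
|x^{2m}-1|\ge1-(1-\eta)^m\ge1-\exp(-1/4).
$$

The mean squared error thus stays bounded away from zero, whereas $\eta\delta/\mu=26\eta q/p\to0$.

**The nonconvex statement.** For $L$-smooth $F$, Theorem 2 of [1] asserts that $\min_{k\le K}\mathbb E\|\nabla F(x^k)\|\le\epsilon$ whenever

$$
\eta=\min\Big\{\frac1{\sqrt{2L\gamma K}},\frac{\epsilon^2}{L\delta}\Big\},\qquad
K\ge\frac{6L}{\epsilon^4}\max\big\{12\gamma(F(x^0)-F(x^*))^2,\ \delta\big\}.
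$$

Take $f(x)=50(x-10)^2$, $\lambda=100$, $p=\frac12$, $x^0=11$, and $\epsilon=50$. Then $L=\mu=100$, $\gamma=1300$, and $\delta=2.6\cdot10^7$. The choice $K=3744$ is admissible and gives $100\eta K\le0.36$. Since $G$ is unbiased and $\nabla F$ is affine,

$$
\mathbb E\,\nabla F(x^k)=100(1-100\eta)^k\ge64>\epsilon\qquad\text{for all }k\le K,
$$

which contradicts the assertion. The last step of the proof in [1] drops a factor $F(x^0)-F(x^*)$ from the term containing $\delta$.
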